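# Dynamic Quantizers for Periodically Time-Varying Systems with Guarantees Independent of the Period

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal dynamic quantizer for a linear periodically time-varying (LPTV) plant is known when the plant is square and has relative degree one at every phase, and it is stable only for minimum phase plants. This paper treats all stabilizable discrete-time LPTV plants. For a plant with $n$ states and $m$ inputs, a stable linear periodic quantizer of order $n^2$ is shown to come within the factor $6m^{5/2}n^{3/2}$ of any positive worst-case error level attainable by a stable causal quantizer, linear or not. For $m>1$, it rounds in a phase-dependent basis of the input lattice. Neither the order nor the factor depends on the period or on the number of outputs. For $m=1$, order $n$ suffices, with the factor $900n^{8n}$. These results use an unbounded set of levels. For a single ON/OFF input and nonexpansive dynamics with bounded, known coefficients, the error is shown to admit a bound that is polynomial in $n/\varepsilon$ and holds for all time, provided that the command keeps a relative distance $\varepsilon>0$ from both levels. The proofs establish existence and do not give an efficient design algorithm. Two examples show that a factor growing as a power of $n$, and the margin $\varepsilon$, are both necessary.

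## 1. Introduction

Many actuators accept only discrete values. A dynamic quantizer converts a continuous-valued command into such values, using its memory of past rounding errors to keep the plant output close to the unquantized response.

For linear time-invariant (LTI) plants, Azuma and Sugie found the optimal quantizer in closed form [1]. That quantizer inverts the plant, so nonminimum phase plants are treated by linear programming [2] or by invariant ellipsoids [3]. The underlying problem is one of $l_1$-optimal control. In that field, optimal linear controllers can have arbitrarily high order [4], nonlinear controllers can do strictly better [5], and periodic plants are handled by lifting [6].

A related question arises in discrepancy theory. The coefficients of a sequence of unit vectors in $\mathbb R^n$ can be rounded offline so that all partial sums change by $O(n)$ [7]. The recent solution of the Komlós problem [8] is also offline and controls the final sum. If the vectors arrive online, the error must grow with the length of the sequence, even in the plane [9]. A causal quantizer lies between these settings: it knows the plant in advance but receives the command online.

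Okajima [10] extended the closed-form design to square LPTV plants of period $N$ with relative degree one at every phase. That paper leaves open non-uniform relative degree, which is typical of multirate systems, and stable designs for nonminimum phase plants. It observes that the methods of [2, 3], applied to the cycled plant, give quantizers of order $Nn$ that need not have the required periodic structure. Any estimate that depends on the order of the cycled plant also deteriorates with $N$. It has thus been unclear whether a long period makes quantization intrinsically harder.

The contributions of this paper show that, up to factors depending on $n$ and $m$, it does not. First, every stabilizable LPTV plant has a stable linear periodic quantizer of order $n^2$ that is optimal among stable causal quantizers up to the factor $6m^{5/2}n^{3/2}$, with an integer change of input basis allowed when $m>1$. Second, for $m=1$, the order-$n$ structure of [10] with different gains is optimal up to a factor depending only on $n$. Third, two levels keep the error of a nonexpansive single-input plant bounded under arbitrary known time variation, if the command stays away from both levels.

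The proofs use a potential built from $n$ volumes, one for each dimension. Paes Leme and Schneider [11] used all intrinsic volumes of a shrinking convex set to obtain horizon-independent bounds in contextual search. Here the sets also grow, and a different potential is needed to charge that growth linearly. The rules for enclosing sums and intersections of ellipsoids are classical [12], and enclosing ellipsoids that minimize the product of their $j$ longest axes appear in [13].

Section 2 formulates the problem. Section 3 contains the main results and two examples. Section 4 discusses their limitations, and Section 5 concludes.

*Notation:* The Euclidean norm is $|x|$, the spectral norm is $\|M\|$, and $\mathbf e_i$ is the $i$-th unit vector. For $X\succeq0$, let $|x|_X=(x^\top Xx)^{1/2}$, and let $s_1(X)\ge\dots\ge s_n(X)$ be the square roots of the eigenvalues. Put $\pi_j(X)=s_1(X)\cdots s_j(X)$ and $\pi_0=1$. Then $\pi_j(X)^2$ is the maximum of $\det X_L$ over $j$-dimensional subspaces $L$, where $X_L$ is the restriction of the quadratic form to $L$. Subscripts of periodic quantities are read modulo $N$.

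## 2. Preliminaries and Problem Formulation

### 2.1 Plants and Quantizers

Consider the $N$-periodic plant
$$x(k+1)=A_kx(k)+B_kv(k),\qquad y(k)=C_kx(k),$$
with $x\in\mathbb R^n$, $y\in\mathbb R^p$ and $v\in d\mathbb Z^m$, where $d>0$. Let $\xi$ be the difference between its state and the state produced by the command $u$ from the same initial condition. Then
$$\xi(k+1)=A_k\xi(k)+B_k(v(k)-u(k)),\qquad \xi(0)=0. \tag{1}$$

A *causal quantizer* $Q$ chooses $v(k)$ as a Borel function of $u(0),\dots,u(k)$. It is *stable* if $\xi$ and $v-u$ are bounded uniformly in $k$ and $u$. Its worst-case output error is
$$E(Q)=\sup_{u\in l_\infty^m}\ \sup_{k\ge 0}\ \|C_k\xi(k)\|_\infty .$$

A *linear quantizer of order $\nu$* has the form
$$\begin{aligned}\zeta(k+1)&=\mathcal A_k\zeta(k)+\mathcal B_k(v(k)-u(k)),\qquad \zeta(0)=0\in\mathbb R^\nu,\\ v(k)&=T_k\,q\big(T_k^{-1}(u(k)+\mathcal C_k\zeta(k))\big).\end{aligned}\tag{2}$$
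All matrices are $N$-periodic, $q$ rounds each component to a nearest point of $d\mathbb Z$, and $T_k$ is an integer matrix with determinant $\pm1$. For $m=1$ we take $T_k=1$, which is the form used in [10].

### 2.2 Known Results

**Lemma 1** ([10, Theorems 2 and 3]). *Suppose $m=p$ and every $C_{k+1}B_k$ is nonsingular. Among linear quantizers with $T_k=I$, the error is minimized by (1) together with*
$$v(k)=q\big(u(k)+\mathcal C_k\xi(k)\big), \tag{3}$$
*where $\mathcal C_k=-(C_{k+1}B_k)^{-1}C_{k+1}A_k$. The monodromy matrix of $A_k+B_k\mathcal C_k$ is Schur stable exactly when the cycled plant is minimum phase.*

Two facts from geometry are also needed.

**Lemma 2.**

*(a) If every nonzero vector in the dual of an $m$-dimensional Euclidean lattice has length at least $\ell$, the lattice has a basis whose vectors have length at most $m^{3/2}/\ell$.*

*(b) For an absolutely summable family $(y_\alpha)$ in $\mathbb R^n$, let $V_0=1$ and $V_j=\sum|y_{\alpha_1}\wedge\dots\wedge y_{\alpha_j}|$, summed over ordered $j$-tuples. Then $V_j^2\ge V_{j-1}V_{j+1}$, and the zonoid $\sum_\alpha[-y_\alpha,y_\alpha]$ has volume $2^nV_n/n!$.*

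For (a), transference [14] gives $m$ independent lattice vectors of length at most $m/\ell$, and passing to a basis costs at most a factor $\sqrt m$ [15, Chap. 7]. In (b), $V_j/j!$ is the $j$-th intrinsic volume of $\sum[0,y_\alpha]$, and the inequality is that of [16].

### 2.3 Problem Formulation

**Assumption 1.** The pair $(A_k,B_k)$ is stabilizable by $N$-periodic state feedback.

Nothing is assumed about zeros, relative degrees, or the relation between $m$ and $p$. Let $E^\star$ be the infimum of $E(Q)$ over all stable causal quantizers. It is finite by Assumption 1.

**Problem 1.** Find a stable linear quantizer whose order, and whose loss relative to $E^\star$, are bounded independently of $N$.

## 3. Main Results

### 3.1 A Volume Potential

For $V=(V_1,\dots,V_n)\in[0,\infty)^n$, put $V_0=1$ and $V_{n+1}=0$, and define
$$\Phi(V)=\min\{a_1+\dots+a_n:\ a_i\ge0,\ \ a_1\cdots a_j\ge V_j\ \text{for all } j\}.$$
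The function $\Phi$ is monotone and $\Phi(V)\ge V_1$. Replacing each $V_j$ by $\rho^jV_j$ multiplies $\Phi$ by $\rho$. Sorting in decreasing order only increases partial products, so a minimizer can be taken nonincreasing.

**Lemma 3.** *In each statement, the hypothesis is required for $j=1,\dots,n$.*

*(a) Let $\omega\ge0$. If $V_j'\le V_j+\omega V_{j-1}$, or if $V_j'\le V_j+\omega^j$, then $\Phi(V')\le\Phi(V)+n\omega$.*

*(b) Let $0<h\le V_1$. If $V_j'\le\min\{V_j,V_{j+1}/h\}$, then $\Phi(V')\le\Phi(V)-h$.*

*(c) Let $0<\lambda\le V_1$ and $0<\alpha\le\frac12$. If $V_j'\le V_j$ and $V_j'\le\max\{(1-\alpha)V_j,V_{j+1}/\lambda\}$, then $\Phi(V')\le\Phi(V)-\alpha\lambda/2$.*

**Proof.** Let $a$ be a nonincreasing minimizer for $V$, and put $a_{n+1}=0$. For (a), use the numbers $a_j+\omega$.

For (b), choose $i$ with $a_i\ge h>a_{i+1}$. In the list $a_1,\dots,a_{n+1}$, replace the pair $a_i,a_{i+1}$ by the single number $a_ia_{i+1}/h$. The new list is feasible for $V'$, and its sum is smaller by
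$$h+(a_i-h)(h-a_{i+1})/h\ge h.$$

For (c), let $i$ be the last index with $a_i\ge\lambda/2$. For $j\ge i$ we have $V_{j+1}/\lambda\le\frac12a_1\cdots a_j$. Hence $a_i$ can be replaced by $(1-\alpha)a_i$. ∎

**Lemma 4.** *Let $X\succ0$ and $1\le j\le n$.*

*(a) Let $X'\succ0$, and suppose that $t=0$ minimizes $\pi_j\big(((1-t)X^{-1}+tX'^{-1})^{-1}\big)$ on $[0,1]$. Then*
$$s_1(X)\le\sqrt j\,s_1(X'),\qquad \pi_{j-1}(X)\le\sqrt e\,\pi_{j-1}(X').$$

*(b) For $|c|\le1$ and $\omega\ge0$, put $\beta=\sqrt j\,s_j(X)+j\omega$ and*
$$X^+=(1+\omega/\beta)(X+\omega\beta\,cc^\top). \tag{4}$$
*Then $|x|_X+\omega|c^\top x|\le|x|_{X^+}$ and $\pi_j(X^+)\le\pi_j(X)+\sqrt{ej}\,\omega\,\pi_{j-1}(X)$.*

*(c) Define $X/B\succeq 0$ by $|x|_{X/B}=\min_z|x+Bz|_X$. If $b$ is a column of $B$ with $0<|b|\le1$, then $\pi_n(X/B)=0$ and $|b|_X\,\pi_{j-1}(X/B)\le\pi_j(X)$.*

*(d) Let $0\preceq X'\preceq X$, $|b|\le1$ and $h>0$, and suppose $s_i(X)\le s$ for all $i>j$. Then*
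$$\frac{\pi_j(X')^2}{\pi_j(X)^2}\le e^{ns^2/h^2}\,\frac{|b|_{X'}^2+h^2}{|b|_X^2+h^2}.$$

**Proof.** (a) Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $(1-t)X^{-1}+tX'^{-1}$, and put $\mu_i'=(1-t)s_i(X)^{-2}+ts_i(X')^{-2}$. Ky Fan's minimum principle gives $\sum_{i\le l}\mu_i\ge\sum_{i\le l}\mu'_i$ for every $l$. Summation by parts then gives
$$\sum_{i\le j}\log(\mu_i'/\mu_i)\le\sum_{i\le j}(\mu_i'-\mu_i)/\mu_i\le0.$$
With $r_i=s_i(X)^2/s_i(X')^2$, the hypothesis therefore implies $\prod_{i\le j}(1-t+tr_i)\le1$. Differentiating at $t=0$ yields $\sum_{i\le j}r_i\le j$. Thus $r_1\le j$, and $r_1\cdots r_{j-1}\le e$ by the arithmetic–geometric mean inequality.

(b) The first claim is the Cauchy–Schwarz inequality. The rank-one determinant formula on a $j$-dimensional subspace gives
$$\pi_j(X+\omega\beta cc^\top)^2\le\pi_j(X)^2+\omega\beta\,\pi_{j-1}(X)^2.$$
Put $t=\sqrt j\,\omega/s_j(X)$. Then $j\omega/\beta=t/(1+t)$ and $\omega\beta/s_j(X)^2=t+t^2$, so
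$$\pi_j(X^+)/\pi_j(X)\le e^{t/(2+2t)}(1+t)\le1+\sqrt e\,t.$$
The last step uses $e^{z/2}\le1+(\sqrt e-1)z$ on $[0,1]$.

(c) We have $X/B\preceq X/b$, and $b$ lies in the kernel of $X/b$. Hence $\pi_{j-1}(X/b)^2=\det(X/b)_L$ for some $L\perp b$. The Schur complement formula gives $\det X_{L\oplus\mathbb Rb}=|b|^{-2}|b|_X^2\det(X/b)_L$.

(d) The generalized eigenvalues of $X'+h^2I$ with respect to $X+h^2I$ lie in $(0,1]$. Their product is therefore at most any Rayleigh quotient, and so at most $(|b|_{X'}^2+h^2)/(|b|_X^2+h^2)$. That product equals
$$\prod_{i=1}^n\frac{s_i(X')^2+h^2}{s_i(X)^2+h^2}.$$
The $i$-th factor is at least $s_i(X')^2/s_i(X)^2$ for $i\le j$, and at least $e^{-s^2/h^2}$ for $i>j$. ∎

### 3.2 Reduction to Normalized Plants

A plant is *normalized* if $\rho:=\max_k\|A_k\|<1$, and all columns $b_{k,l}$ of $B_k$ and all rows $c_{k,i}^\top$ of $C_k$ have length at most one.

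A *compensator of order $\nu$* consists of $S\in\mathbb R^{n\times\nu}$ and $N$-periodic matrices $\mathbf A_k,\mathbf B_k,\mathbf F_k$ such that the monodromy matrix of $\mathbf A_k$ is Schur stable and
$$S\mathbf A_k=A_kS+B_k\mathbf F_k,\qquad S\mathbf B_k=B_k. \tag{5}$$
Let $\Psi(k,s)=\mathbf A_{k-1}\cdots\mathbf A_s$, with $\Psi(s,s)=I$. The *gain* of the compensator is $\max_{k,i}J_{k,i}$, where
$$J_{k,i}=\sum_{s=-\infty}^{k-1}\sum_{l=1}^m\big|c_{k,i}^\top S\Psi(k,s+1)\mathbf B_s\mathbf e_l\big|.$$

Below, $\omega=(\omega_{k,i})$ is a probability vector on the $Np$ pairs $(k,i)$, extended periodically. By periodicity,
$$\sum_{k=0}^{N-1}\sum_i\omega_{k,i}J_{k,i}=\sum_{s=0}^{N-1}\sum_l\ \sum_{k>s}\sum_i\omega_{k,i}\big|c_{k,i}^\top S\Psi(k,s+1)\mathbf B_s\mathbf e_l\big|. \tag{6}$$

**Lemma 5.** *Suppose every normalized plant with dimensions $n,m,p$ and period $N$ has a compensator of order $\nu$ and gain at most $J$. Then, under Assumption 1, for every $\gamma>E^\star$ there is a stable linear quantizer of order $\nu$ with $E(Q)\le\sqrt3\,m^{3/2}J\gamma$.*

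**Proof.** By scaling, take $d=1$.

*Step 1: Second moments.* Choose a stable causal quantizer with error less than $\gamma$, and feed it independent commands uniform on $[0,1)^m$. Put $\eta=v-u$, and let $\bar\eta(k)$ be the conditional mean of $\eta(k)$ given $u(0),\dots,u(k-1)$. Let $Z(k)$ and $W(k)$ be the second-moment matrices of $(\xi(k),\bar\eta(k))$ and of $\eta(k)-\bar\eta(k)$. Then
$$Z_{11}(k+1)=[A_k\ B_k]\,Z(k)\,[A_k\ B_k]^\top+B_kW(k)B_k^\top .$$
For nonzero $z\in\mathbb Z^m$, the variable $z^\top\eta(k)$ is conditionally uniform modulo one. Hence $z^\top W(k)z\ge1/12$.

Stability makes these matrices bounded. Averaging over many periods and taking a convergent subsequence gives periodic matrices $Z_k,W_k\succeq0$ with the same two properties. The diagonal entries of $C_k(Z_k)_{11}C_k^\top$ are less than $\gamma^2$.

Assumption 1 gives periodic $F_k^0$ and $\Sigma_k^0\succ0$ with
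$$\Sigma_{k+1}^0=(A_k+B_kF_k^0)\Sigma_k^0(A_k+B_kF_k^0)^\top+I.$$
Add a small positive multiple of $[I;F_k^0]\,\Sigma_k^0\,[I;F_k^0]^\top$ to $Z_k$, and put $\Sigma_k=(Z_k)_{11}\succ0$ and $F_k=(Z_k)_{21}\Sigma_k^{-1}$. Since $Z_k\succeq[I;F_k]\Sigma_k[I;F_k]^\top$,
$$\begin{gathered}\Sigma_{k+1}\succ(A_k+B_kF_k)\Sigma_k(A_k+B_kF_k)^\top+B_kW_kB_k^\top,\\ (C_k\Sigma_kC_k^\top)_{ii}\le\gamma^2.\end{gathered}\tag{7}$$

*Step 2: Normalization.* The bound $z^\top W_kz\ge1/12$ and Minkowski's convex body theorem imply $W_k\succ0$. Apply Lemma 2(a) to $\mathbb Z^m$ with the norm $|\cdot|_{W_k^{-1}}$. This gives a basis matrix $T_k$ whose columns have norm at most $\kappa=\sqrt{12}\,m^{3/2}$. Each such column $z$ satisfies $zz^\top\preceq\kappa^2W_k$. By (7), the plant
$$\Sigma_{k+1}^{-1/2}(A_k+B_kF_k)\Sigma_k^{1/2},\qquad \kappa^{-1}\Sigma_{k+1}^{-1/2}B_kT_k,\qquad \gamma^{-1}C_k\Sigma_k^{1/2}$$
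is normalized.

*Step 3: The quantizer.* Take a compensator for this plant, and define (2) by
$$\mathcal C_k=\kappa F_k\Sigma_k^{1/2}S+T_k\mathbf F_k,\qquad \mathcal B_k=\mathbf B_kT_k^{-1},\qquad \mathcal A_k=\mathbf A_k-\mathcal B_k\mathcal C_k.$$
Then $v-u=\mathcal C_k\zeta+T_kw$ with $\|w\|_\infty\le\frac12$, and $\zeta(k+1)=\mathbf A_k\zeta(k)+\mathbf B_kw(k)$. By (5) and induction, $\xi(k)=\kappa\Sigma_k^{1/2}S\zeta(k)$. The quantizer is therefore stable, and $E(Q)\le\kappa\gamma J/2$. ∎

### 3.3 A Near-Optimal Quantizer of Order $n^2$

**Theorem 1.** *Under Assumption 1, for every $\gamma>E^\star$ there is a stable $N$-periodic linear quantizer (2) of order $n^2$ such that*
$$E(Q)\le6\,m^{5/2}n^{3/2}\,\gamma .$$

**Proof.** By Lemma 5, it suffices to give a normalized plant a compensator of order $n^2$ and gain at most $m\Lambda$, where $\Lambda=3n^{3/2}$. Steps 1 and 2 construct a family of candidates. Step 3 estimates the potential along the construction, and Steps 4 and 5 select a candidate. Put
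$$\bar\Phi=\Lambda+\Lambda/(1-\rho),\qquad R=6n\bar\Phi^2.$$
A number $\delta\in(0,1]$ will be fixed in Step 3.

*Step 1: Banks and mixing.* A *bank* is a tuple $\mathbf X=(X_1,\dots,X_n)$ of positive definite $n\times n$ matrices. For $\zeta=(\zeta_1,\dots,\zeta_n)\in(\mathbb R^n)^n$, put
$$S\zeta=\sum_j\zeta_j,\qquad\|\zeta\|_{\mathbf X}=\sum_j|\zeta_j|_{X_j}.$$
For a probability vector $\theta$, let $X_\theta=(\sum_i\theta_iX_i^{-1})^{-1}$. Define $V_j(\mathbf X)=\min_\theta\pi_j(X_\theta)$ and $\Phi(\mathbf X)=\Phi(V(\mathbf X))$.

*Mixing* with weights $\theta^1,\dots,\theta^n$ produces the bank $\bar{\mathbf X}$ with $\bar X_j=X_{\theta^j}$. The linear map $(M\zeta)_i=\sum_j\theta_i^jX_i^{-1}\bar X_j\zeta_j$ satisfies
$$SM=S,\qquad\|M\zeta\|_{\mathbf X}\le\|\zeta\|_{\bar{\mathbf X}}. \tag{8}$$
Indeed, $\sum_i\theta_i^j|X_i^{-1}\bar X_jx|_{X_i}\le|x|_{\bar X_j}$ by the Cauchy–Schwarz inequality.

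*Step 2: A backward sweep.* Fix $\omega$ and a terminal bank $\mathbf X^N$ with $\delta I\preceq X_j\preceq RI$. For $k=N-1,\dots,0$, obtain $\mathbf X^k$ from $\mathbf X^{k+1}$ in stages $0,1,\dots,p$. Stage $i$ first mixes the current bank with its own weights, giving a map $M_i$. It then acts as follows.

- Stage $0$ replaces each $\bar X_j$ by $A_k^\top(\bar X_j/B_k)A_k+\delta I$.
- Stage $i\ge1$ replaces each $\bar X_j$ by the matrix (4), with index $j$, $c=c_{k,i}$ and $\omega=\omega_{k,i}$.

All bank matrices remain at least $\delta I$. Using the mixed matrices of stage $0$, put
$$K_j=-(B_k^\top\bar X_jB_k)^{\dagger}B_k^\top\bar X_jA_k,\qquad D=\operatorname{diag}_j(A_k+B_kK_j),$$
where $\dagger$ denotes the pseudoinverse. Thus $|(A_k+B_kK_j)x|_{\bar X_j}=|A_kx|_{\bar X_j/B_k}$. For each $l$, take a probability vector $r^l\in\mathbb R^n$ of *routing weights*. Define
$$\begin{gathered}\mathbf A_k=M_0DM_1\cdots M_p,\qquad \mathbf F_k=[K_1\ \cdots\ K_n]M_1\cdots M_p,\\ \mathbf B_k\mathbf e_l=M_0(r^l\otimes b_{k,l}).\end{gathered}$$
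These matrices satisfy (5). By (8) and Lemma 4(b),
$$\|\mathbf A_k\zeta\|_{\mathbf X^{k+1}}+\sum_i\omega_{k,i}|c_{k,i}^\top S\zeta|\le\|\zeta\|_{\mathbf X^k}, \tag{9}$$
$$\|\mathbf B_k\mathbf e_l\|_{\mathbf X^{k+1}}\le\sum_jr_j^l\,|b_{k,l}|_{\bar X_j}. \tag{10}$$
Because of the term $\delta I$, also $\|\mathbf A_k\zeta\|_{\mathbf X^{k+1}}<\|\zeta\|_{\mathbf X^k}$ for $\zeta\ne0$. The monodromy matrix is therefore Schur stable whenever $\mathbf X^0=\mathbf X^N$.

*Step 3: Change of the potential.* Call the weights *optimal* if every $\theta^j$ minimizes $\pi_j(X_\theta)$ for the bank being mixed, and every $r^l$ minimizes the right side of (10). Assume this. At each stage, writing $V_j$ for the volumes of the incoming bank, Lemma 4(a) gives
$$\pi_j(\bar X_j)=V_j,\qquad\pi_{j-1}(\bar X_j)\le\sqrt e\,V_{j-1},\qquad s_1(\bar X_j)\le\sqrt n\,V_1. \tag{11}$$
By Lemma 4(b), stage $i\ge1$ increases $V_j$ by at most $e\sqrt n\,\omega_{k,i}V_{j-1}$. By Lemma 3(a), it increases $\Phi$ by at most $en^{3/2}\omega_{k,i}$.

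At stage $0$, put $h_k=\max_l\min_j|b_{k,l}|_{\bar X_j}$, so that $h_k\le V_1$. Consider the $j$-th and $(j+1)$-th new matrices. By Lemma 4(c), the new value of $V_j$ is at most
$$\rho^j\min\{V_j,V_{j+1}/h_k\}$$
plus the error caused by $\delta I$. If $h_k=0$, the second entry of the minimum is omitted.

Mixing does not increase the largest norm in a bank, and the matrix (4) satisfies
$$\|X^+\|\le2\big(\|X\|+\sqrt{n\|X\|}+n\big)\qquad(\omega\le1). \tag{12}$$
Thus all bank matrices in the sweep have a bound independent of $\delta$ and of the weights. By uniform continuity of $\pi_j$, we can fix $\delta$ so that the error above is at most $(4nN)^{-j}$. Lemma 3(a),(b) now gives
$$\Phi(\mathbf X^k)\le\rho\big(\Phi(\mathbf X^{k+1})-h_k\big)+\frac1{4N}+en^{3/2}\sum_i\omega_{k,i}. \tag{13}$$
The expression in parentheses is nonnegative. Over a period, the last two terms sum to at most $\Lambda$.

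*Step 4: A fixed point.* The data of a sweep are $\omega$, $\mathbf X^N$, and all mixing and routing weights. They range over a compact convex set. Everything constructed in Step 2 depends continuously on them, since $B_k^\top\bar X_jB_k$ has constant rank.

Fix an integer $H$, and let $J_{k,i}^H$ be the part of $J_{k,i}$ with $s\ge k-H$. It is finite and continuous even without stability. To given data, assign all data with the following properties:

- The new $\omega$ maximizes $\sum\omega_{k,i}J_{k,i}^H$, with $J^H$ computed from the given data.
- The new mixing and routing weights are optimal for the banks of the given sweep.
- The new terminal bank is $\mathbf X^0$ with all eigenvalues above $R$ lowered to $R$.

This correspondence has nonempty values and a closed graph. Its values are convex, because
$$-\log\pi_j(X_\theta)^2=\min_{\dim L=j}\log\det\Big(\sum_i\theta_iX_i^{-1}\Big)_L$$
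is concave in $\theta$. Kakutani's theorem gives a fixed point.

At the fixed point, monotonicity and (13) give
$$\Phi(\mathbf X^N)\le\Phi(\mathbf X^0)\le\rho\,\Phi(\mathbf X^N)+\Lambda.$$
Hence every bank in the sweep has potential at most $\bar\Phi$. By (11) and (12) at the last stage, the matrices of $\mathbf X^0$ have norm at most $R$. No eigenvalue is lowered, so $\mathbf X^0=\mathbf X^N$.

*Step 5: The gain.* Summing (13) over the period gives $\sum_kh_k\le\Lambda$. Iterating (9) and using (10) bounds the inner double sum in (6) by $h_s$. By the choice of $\omega$,
$$\max_{k,i}J_{k,i}^H=\sum_{k,i}\omega_{k,i}J_{k,i}^H\le m\sum_sh_s\le m\Lambda .$$
Let $H\to\infty$ along a subsequence on which the fixed points converge. The limit satisfies $\mathbf X^0=\mathbf X^N$. Since $J^H$ increases with $H$, it also satisfies $J^H_{k,i}\le m\Lambda$ for every $H$. It defines the required compensator. ∎

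**Remark 1 (Interpretation).** The quantizer divides the error state among $n$ copies of the plant model. Each copy has its own feedback gain and decay rate, and the maps $M_i$ move error between copies. A single invariant ellipsoid imposes one decay rate on all directions at each time. The bank accommodates up to $n$ rates, however far apart they are.

**Remark 2 (Estimating $E^\star$).** For $m=1$, let $\Gamma$ be the infimum of those $\gamma$ for which (7) has a periodic solution $\Sigma_k\succ0$, $F_k$ with $W_k=1$. It is computed by a semidefinite program in $\Sigma_k$ and $F_k\Sigma_k$. The proofs above give
$$\Gamma d/\sqrt{12}\le E^\star\le\tfrac32n^{3/2}\,\Gamma d.$$

### 3.4 A Quantizer of the Plant Order

**Theorem 2.** *Let $m=1$. Under Assumption 1, for every $\gamma>E^\star$ there are $N$-periodic gains $\mathcal C_k$ such that the quantizer (1), (3) is stable and*
$$E(Q)\le900\,n^{8n}\gamma.$$

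**Proof.** For a normalized plant with $B_k=b_k$, we seek a compensator of gain at most $512n^{8n}$ in the form
$$S=I,\qquad \mathbf A_k=(I-b_kf_k^\top)A_k,\qquad \mathbf B_k=b_k,\qquad \mathbf F_k=-f_k^\top A_k.$$
The quantizer of Lemma 5 then has the stated error. Written in the coordinates $\xi$, it has the form (1), (3).

*Step 1: An ellipsoid comparable to a zonoid.* Let $(y_\alpha)$ be an absolutely summable family spanning $\mathbb R^n$. Define $V_j$ as in Lemma 2(b), and put $h(x)=\sum|y_\alpha^\top x|$. The numbers $a_j=V_j/V_{j-1}$ are nonincreasing. Since weak log-majorization implies weak majorization, $\Phi(V)=\sum a_j$.

Let $P_j$ be the average of the orthogonal projectors onto $\operatorname{span}(y_{\alpha_1},\dots,y_{\alpha_j})$, with weights $|y_{\alpha_1}\wedge\dots\wedge y_{\alpha_j}|/V_j$. Put
$$G=\sum_j(a_j-a_{j+1})P_j,\qquad a_{n+1}=0.$$
If $P$ projects onto the span of $y_1,\dots,y_j$, contraction of the wedge product with $x$ gives
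$$|y_1\wedge\dots\wedge y_j|\,|Px|\le\sum_i|y_i^\top x|\,\Big|\bigwedge_{l\ne i}y_l\Big|.$$
Summing over tuples yields
$$a_j|P_jx|\le j\,h(x),\qquad|Gx|\le n^2h(x). \tag{14}$$

Since $0\preceq P_i\preceq I$ and $\operatorname{tr}P_i=i$, the $i$-th largest eigenvalue of $P_i$ is at least $1/n$. For each $j$, some $i\ge j$ has $a_i-a_{i+1}\ge a_j/n$. The $j$-th largest eigenvalue of $G$ is therefore at least $a_j/n^2$, and $\det G\ge n^{-2n}V_n$.

The body $n^2G^{-1}\sum[-y_\alpha,y_\alpha]$ thus has volume at most $2^nn^{4n}/n!$. By (14), it contains the unit ball. For $b\neq0$, it also contains a point of length at least $n^2h(b)/|Gb|$. Comparing with an inscribed cross-polytope gives
$$|Gb|\ge n^{2-4n}h(b). \tag{15}$$

*Step 2: One feedback step.* Let $0<|b|\le1$, and set
$$f=\tau\,Gb/|Gb|,\qquad\tau=n^{-4n}/64. \tag{16}$$
For $b=0$, set $f=0$. The map $I-fb^\top$ multiplies volumes in the range of a projector $P$ by at most $(1-2f^\top Pb+\tau^2b^\top Pb)^{1/2}$. Applied to the family, it therefore multiplies $V_j$ by at most $e^{x_j}$, where
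$$x_j=-f^\top P_jb+\tfrac12\tau^2b^\top P_jb,\qquad|x_j|\le2\tau|P_jb|\le2\tau.$$
With $x_0=0$, the numbers $a_je^{x_j-x_{j-1}}$ are feasible for the new volumes. Using $e^x\le1+x+x^2$ for $|x|\le1$, and then (14) and (15), the change in $\Phi$ is at most
$$\sum_j(a_j-a_{j+1})x_j+4\sum_ja_jx_j^2\le-\frac\tau2|Gb|+16\tau^2n^2h(b)\le-\frac{h(b)}{256\,n^{8n-2}}. \tag{17}$$

*Step 3: A fixed point.* Fix $r_0\in(0,1)$, and consider periodic vectors $f_k$ with $|f_k|\le1$. Let $r^N$ be the spectral radius of the monodromy matrix of $\mathbf A_k$, and put $\mu=r_0/\max\{r_0,r\}$. Compute $\Psi$ and $J_{k,i}$ with $\mu\mathbf A_k$ in place of $\mathbf A_k$.

Let $\mathcal Y_k$ be the family of all vectors
$$\omega_{t,i}\Psi(t,k)^\top c_{t,i}\quad(i\le p),\qquad (nN)^{-1}\Psi(t,k)^\top\mathbf e_i\quad(i\le n),$$
with $t\ge k$. These families are periodic, spanning, and locally uniformly summable in $(f,\omega)$. Their volumes and matrices $G$, and the numbers $J_{k,i}$, are continuous in $(f,\omega)$.

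Kakutani's theorem gives $(f,\omega)$ such that each $f_k$ is the vector (16) for $\mathcal Y_{k+1}$ and $b_k$, and $\omega$ maximizes $\sum\omega_{k,i}J_{k,i}$. Let $\Phi_k$ be the potential of $\mathcal Y_k$, and let $h_k$ be $h(b_k)$ for $\mathcal Y_{k+1}$.

The family $\mathcal Y_k$ consists of $\mu A_k^\top(I-f_kb_k^\top)\mathcal Y_{k+1}$ and the vectors with $t=k$. Adding a vector $y$ increases $V_j$ by at most $j|y|V_{j-1}$, and hence $\Phi$ by at most $n^2|y|$. By (17),
$$\Phi_k\le\rho\Big(\Phi_{k+1}-\frac{h_k}{256\,n^{8n-2}}\Big)+n^2\Big(\frac1N+\sum_i\omega_{k,i}\Big),$$
where the first bracket is nonnegative. Summing over a period gives
$$\sum_kh_k\le512n^{8n},\qquad\Phi_0\le2n^2/(1-\rho).$$

If $\mu<1$, then $\Psi(N,0)$ has spectral radius $r_0^N$, and so $\Phi_0\ge V_1\ge1/(nN(1-r_0^N))$. This is impossible when $r_0$ is close enough to one. Hence $\mu=1$, and the monodromy matrix of $\mathbf A_k$ is Schur stable. Finally, (6) gives $\max J_{k,i}=\sum\omega_{k,i}J_{k,i}\le\sum h_k$. ∎

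### 3.5 ON/OFF Inputs

The preceding quantizers may use any level in $d\mathbb Z$. The next result uses only the levels $0$ and $d$, and it needs neither periodicity nor damping. Let $q_2$ round to a nearest point of $\{0,d\}$.

**Theorem 3.** *Let $m=1$ and $0<\varepsilon\le\frac12$. Let $A_k,B_k$ be any given sequences with $\|A_k\|\le1$ and $|B_k|\le1$. There are functions $\varphi_k$ such that (1) with*
$$v(k)=q_2\big(u(k)+\varphi_k(\xi(k))\big)$$
*satisfies*
$$\sup_{k\ge0}|\xi(k)|\le12000\,n^{9/2}\varepsilon^{-3}\,d$$
*for every command with $\varepsilon d\le u(k)\le(1-\varepsilon)d$. If the plant is $N$-periodic, so are the functions $\varphi_k$.*

**Proof.** Take $d=1$, and let $R$ be the claimed bound. Steps 1 and 2 extend the potential to random vectors. Step 3 applies it to the dual of a finite game, and Step 4 removes the horizon.

*Step 1: The potential of a random vector.* Let $Y$ be a random vector on a finite probability space. For $\psi>0$ with $\mathbb E\psi=1$, put $X_\psi(Y)=\mathbb E[YY^\top/\psi]$. Define
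$$\mathcal X(Y)=\{X:\ X\succ X_\psi(Y)\text{ for some }\psi\},\qquad V_j(Y)=\inf_{X\in\mathcal X(Y)}\pi_j(X),$$
and $\Phi(Y)=\Phi(V(Y))$. Then $\Phi(0)=0$, and $\Phi(A^\top Y)\le\Phi(Y)$ when $\|A\|\le1$.

The inverses of the matrices in $\mathcal X(Y)$ form a convex set. To see this, take expectations in
$$\frac{(Y^\top(x_1+x_2))^2}{(1-t)\psi_1+t\psi_2}\le\frac{(Y^\top x_1)^2}{(1-t)\psi_1}+\frac{(Y^\top x_2)^2}{t\psi_2}$$
and minimize over decompositions $x=x_1+x_2$.

Given $X_1,X_2\in\mathcal X(Y)$, minimize $\pi_j$ over the matrices whose inverses lie between $X_1^{-1}$ and $X_2^{-1}$. By Lemma 4(a), this gives $X\in\mathcal X(Y)$ with $\pi_j(X)\le\pi_j(X_1)$ and $\pi_{j-1}(X)\le\sqrt e\,\pi_{j-1}(X_2)$.

Now let $|c|=1$, and let $\chi\ge0$ be a random variable with mean $\omega$. If $X\succ X_\psi(Y)$, the density $(\psi+\chi/\beta)/(1+\omega/\beta)$ shows that the matrix (4) belongs to $\mathcal X(Y+\chi c)$. Hence
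$$V_j(Y+\chi c)\le V_j(Y)+e\sqrt n\,\omega V_{j-1}(Y).$$
Any random vector $\Theta$ is a sum of terms $\chi c$, one for each atom. Lemma 3(a) therefore gives
$$\Phi(Y+\Theta)\le\Phi(Y)+en^{3/2}\,\mathbb E|\Theta|. \tag{18}$$

*Step 2: Conditional expectation.* Let $Y'=\mathbb E[Y\mid\mathcal F]$ and $|b|\le1$. Put $h=\mathbb E|b^\top Y|$ and $g=h-\mathbb E|b^\top Y'|$. We claim that $\Phi(Y')\le\Phi(Y)$ and that, if $g>0$,
$$\Phi(Y')\le\Phi(Y)-\frac{g^4}{8640\,n^3h^3}. \tag{19}$$

Given $\psi$, put $\psi'=\mathbb E[\psi\mid\mathcal F]$. Under the probability measure with density $\psi$, the conditional expectation of $Y/\psi$ is $Y'/\psi'$. Thus $\Delta=X_\psi(Y)-X_{\psi'}(Y')$ is the second-moment matrix of their difference. It follows that $\Delta\succeq0$, and the Cauchy–Schwarz and triangle inequalities give $|b|_\Delta\ge g$. In particular, $V_j(Y')\le V_j(Y)$.

Suppose $g>0$, and set
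$$\sigma=\frac{g^2}{12nh^2},\qquad t=\frac{\sigma}{4n},\qquad\lambda=\frac{\sigma h}{6n}.$$
Then $\sigma\le1/12$ and $\lambda\le h\le V_1(Y)$. By Lemma 3(c), it suffices to show that
$$V_j(Y')>V_{j+1}(Y)/\lambda\quad\Longrightarrow\quad V_j(Y')\le(1-\sigma/5)V_j(Y).$$

Assume the left inequality. Then some $X_1\in\mathcal X(Y)$ has $s_i(X_1)\le\lambda$ for all $i>j$. This is vacuous for $j=n$. For $j<n$, choose $X_1$ with $\pi_{j+1}(X_1)<\lambda V_j(Y')\le\lambda\pi_j(X_1)$.

For any $X_0\in\mathcal X(Y)$, the matrix $X=(1+t)(X_0^{-1}+tX_1^{-1})^{-1}$ belongs to $\mathcal X(Y)$. It satisfies $\pi_j(X)^2\le e^{\sigma/4}\pi_j(X_0)^2$, and $s_i(X)^2\le2\lambda^2/t\le\sigma h^2/(4n)$ for $i>j$. By Lemma 4(d), every $X'$ with $0\preceq X'\preceq X$ obeys
$$\pi_j(X')^2\le e^{\sigma/2}\,\frac{|b|_{X'}^2+h^2}{|b|_X^2+h^2}\,\pi_j(X_0)^2. \tag{20}$$
Choose $\psi$ with $X\succ X_\psi(Y)$. There are two cases.

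- If $|b|_X^2+h^2\le12nh^2$, take $X'=X-\Delta\in\mathcal X(Y')$. The fraction in (20) is at most $1-\sigma$.
- Otherwise, take $\tilde\psi=(j\psi+|b^\top Y|/h)/(j+1)$ and $X'=\frac j{j+1}X_{\tilde\psi}(Y)$. Then $X'\preceq X$, $|b|_{X'}^2\le jh^2$, and $V_j(Y')^2\le V_j(Y)^2\le e\,\pi_j(X')^2$. The fraction in (20) is at most $1/6$, and $e/6<1-\sigma$.

In both cases, $V_j(Y')\le e^{-\sigma/4}\pi_j(X_0)\le(1-\sigma/5)\pi_j(X_0)$. Taking the infimum over $X_0$ proves the implication, and hence (19).

*Step 3: A finite game.* Consider $K$ steps of
$$\xi_{k+1}=A_k\xi_k+B_k(z_k+w_k),\qquad\xi_0=0.$$
A player chooses $z_k$, with $|z_k|\le\frac12+\varepsilon$, as a function of $w_0,\dots,w_{k-1}$. An opponent then chooses $w_k=\pm\frac12$. The player minimizes $\max_{k,w}|\xi_k|$.

Give $w$ the uniform distribution, and let $\mathcal F_k$ be generated by $w_0,\dots,w_{k-1}$. By the minimax theorem, the value of the game is
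$$\max_\Theta\ \min_z\ \sum_{k=1}^K\mathbb E\,\Theta_k^\top\xi_k,$$
where $\Theta_k$ is $\mathcal F_k$-measurable and $\sum\mathbb E|\Theta_k|\le1$. Fix such a $\Theta$, put $\Theta_0=0$, and define
$$Y_K=\Theta_K,\qquad Y_k'=\mathbb E[Y_{k+1}\mid\mathcal F_k],\qquad Y_k=\Theta_k+A_k^\top Y_k'.$$
The objective equals $\sum_k\mathbb E[(z_k+w_k)B_k^\top Y_{k+1}]$.

Let $h_k=\mathbb E|B_k^\top Y_{k+1}|$ and $g_k=h_k-\mathbb E|B_k^\top Y_k'|$. With $z_k=-(\frac12+\varepsilon)\operatorname{sign}(B_k^\top Y_k')$, the $k$-th term is at most
$$g_k/2-\varepsilon(h_k-g_k).$$
This can be positive only if $g_k>\varepsilon h_k$. By (19), it is therefore at most $4320\,n^3\varepsilon^{-3}\big(\Phi(Y_{k+1})-\Phi(Y_k')\big)$. By (18), these potential differences sum to at most $en^{3/2}$. The value is thus at most $4320e\,n^{9/2}\varepsilon^{-3}\le R$, for every $K$.

*Step 4: Infinite horizon.* Let $\mathcal S_k^K$ be the set of states of length at most $R$ from which, starting at time $k$, the player can keep $|\xi|\le R$ for $K$ steps. These sets are compact and convex, decrease with $K$, and contain $0$ by Step 3. Put $\mathcal S_k=\bigcap_K\mathcal S_k^K$.

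For $\xi\in\mathcal S_k$, compactness shows that
$$\{z:\ |z|\le\tfrac12+\varepsilon,\ \ A_k\xi+B_k(z\pm\tfrac12)\in\mathcal S_{k+1}\}$$
is a nonempty closed interval. Let $\varphi_k(\xi)$ be its midpoint, and put $\varphi_k=0$ outside $\mathcal S_k$. This construction is periodic when the plant is.

Since $u+\varphi_k(\xi)\in[-\frac12,\frac32]$, we have $v-u=\varphi_k(\xi)+w$ with $|w|\le\frac12$. Convexity and induction give $\xi(k)\in\mathcal S_k$ for all $k$. ∎

**Remark 3 (Online rounding).** For $A_k=I$, Theorem 3 is a causal counterpart of [7]. Coefficients in $[\varepsilon,1-\varepsilon]$ of a known sequence of unit vectors can be rounded as they arrive, with partial-sum errors independent of the length. The guarantee holds for every command, so the command may depend on earlier decisions, as it does in a feedback loop.

### 3.6 Examples

*A power of $n$ is necessary in Theorem 1.* Let $n$ be a power of two, let $\mathsf H$ be an $n\times n$ Hadamard matrix, and take $N=n+1$. Set
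$$(A_k,B_k,C_k)=(I,\mathbf e_{k+1},0)\quad(0\le k<n),\qquad(A_n,B_n,C_n)=(0,0,\mathsf H).$$
The output error at time $n$ is $\mathsf H\eta$, where $\eta$ collects the first $n$ values of $v-u$.

For a linear quantizer of any order, $\eta=Lw$ with $L$ unit lower triangular, and the command can produce any $w\in(-d/2,d/2)^n$. Since
$$\sum_{i,s}|(\mathsf HL)_{is}|\ge\operatorname{tr}(\mathsf H^\top\mathsf HL)=n^2,$$
every linear quantizer has $E(Q)\ge nd/2$.

A nonlinear quantizer can instead round up or down so as to minimize $\sum_i\cosh(t(\mathsf H\xi)_i)$ at the next time. This is the method of conditional expectations [17]. By Hoeffding's lemma, the sum grows by a factor of at most $e^{t^2d^2/8}$ per step. Optimizing $t$ gives $E^\star\le d\sqrt{n\ln(2n)/2}$. Linear quantizers therefore lose a factor of at least $\sqrt{n/(2\ln 2n)}$.

*A margin is necessary in Theorem 3.* Take $n=2$ and $A_k=I$, and let $B_k$ cycle through $N\ge2$ pairwise nonparallel unit vectors. Suppose a causal quantizer with levels $\{0,1\}$ keeps $|\xi|\le R$ for all commands in $[0,1]$. Let $\mathcal K_k$ be the closed convex hull of the errors reachable at time $k$.

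For a reachable $\xi$, the closed interval $\{\eta:\xi+\eta B_k\in\mathcal K_{k+1}\}$ contains $-u$ or $1-u$ for every $u\in[0,1]$. It therefore has length at least one, and the choices $u=0$ and $u=1$ show that it contains $0$. So the sets $\mathcal K_k$ increase, and each point of $\mathcal K_k$ lies on a unit segment in $\mathcal K_{k+1}$ parallel to $B_k$.

Let $\mathcal K$ be the closure of their union. By compactness, each point of $\mathcal K$ lies on a unit segment in $\mathcal K$ in each of the $N$ directions. Applying this on the $2N$ corresponding supporting lines shows that $\mathcal K$ has perimeter at least $2N$. Hence $R\ge N/\pi$. For any fixed positive margin, Theorem 3 bounds the error of the same plants independently of $N$.

## 4. Discussion

Order-dependent LTI estimates do not generally carry over to periodic systems. For example, the peak gain of a stable scalar LTI system of order $n$ is at most $2n+1$ times its energy gain [18]. In contrast, the first-order periodic system that outputs the sum of each block of $N$ inputs has peak gain $N$ and energy gain $\sqrt N$. What removes the period here is Lemma 3. Each output costs potential in proportion to its weight, and each control step releases enough potential to pay for the rounding error it introduces. The number of steps plays no role in this balance.

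The results have several limitations.

- Theorems 1 and 2 give approximate optimality, and their coefficients come from fixed point theorems. No polynomial-time construction is claimed for them or for Theorem 3.
- The quantizer must know the plant, and it stores one set of coefficients for each phase.
- The best exponent of $n$ in Theorem 1 is only shown to lie between $1/2$ and $3/2$.
- The constants in Theorems 2 and 3 are very large. Their content is that they do not depend on the period or the horizon.

## 5. Conclusion

Every stabilizable LPTV plant has a stable linear periodic quantizer of order $n^2$, with an integer change of input basis when $m>1$, that is optimal among stable causal quantizers up to a factor polynomial in $n$ and $m$. This covers nonsquare plants, non-uniform relative degree, and unstable zeros, with no dependence on the period. For a single input, the order-$n$ structure of the known closed-form quantizer already gives a period-independent factor. For nonexpansive single-input plants with bounded coefficients, two levels give bounded error under any positive input margin.

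Efficient computation of the quantizers remains open, as do the sharp dependence on $n$ and the possibility of a polynomial factor at order $n$.

## References

1. S. Azuma and T. Sugie, Optimal dynamic quantizers for discrete-valued input control, *Automatica* 44 (2008).
2. S. Azuma and T. Sugie, Synthesis of optimal dynamic quantizers for discrete-valued input control, *IEEE Trans. Automat. Control* 53 (2008).
3. K. Sawada and S. Shin, Synthesis of dynamic quantizers for quantized feedback systems within invariant set analysis framework, *Proc. American Control Conference* (2011).
4. I. J. Diaz-Bobillo and M. A. Dahleh, State feedback $l_1$-optimal controllers can be dynamic, *Systems Control Lett.* 19 (1992).
5. A. A. Stoorvogel, Nonlinear $L_1$ optimal controllers for linear systems, *IEEE Trans. Automat. Control* 40 (1995).
6. M. A. Dahleh, P. G. Voulgaris and L. S. Valavani, Optimal and robust controllers for periodic and multirate systems, *IEEE Trans. Automat. Control* 37 (1992).
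7. I. Bárány and V. S. Grinberg, On some combinatorial questions in finite-dimensional spaces, *Linear Algebra Appl.* 41 (1981).
8. S. Guo, E. X. Fang and J. Lu, Vector balancing via directional total variation, arXiv:2609.11189 (2026).
9. J. Kulkarni, V. Reis and T. Rothvoss, Optimal online discrepancy minimization, *Proc. STOC* (2024).
10. H. Okajima, Optimal dynamic quantizers for periodically time-varying systems via cyclic reformulation, arXiv:2611.20515 (2026).
11. R. Paes Leme and J. Schneider, Contextual search via intrinsic volumes, *Proc. FOCS* (2018).
12. F. C. Schweppe, Recursive state estimation: Unknown but bounded errors and system inputs, *IEEE Trans. Automat. Control* 13 (1968).
13. A. Nikolov, Randomized rounding for the largest simplex problem, *Proc. STOC* (2015).
14. W. Banaszczyk, New bounds in some transference theorems in the geometry of numbers, *Math. Ann.* 296 (1993).
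15. D. Micciancio and S. Goldwasser, *Complexity of Lattice Problems*, Kluwer, 2002.
16. P. McMullen, Inequalities between intrinsic volumes, *Monatsh. Math.* 111 (1991).
17. P. Raghavan, Probabilistic construction of deterministic algorithms: Approximating packing integer programs, *J. Comput. System Sci.* 37 (1988).
18. S. Boyd and J. Doyle, Comparison of peak and RMS gains for discrete-time systems, *Systems Control Lett.* 9 (1987).
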